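# Lexicographic Smooth Bandits under Quadratic Growth: Minimax Regret above a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits on a $d$-dimensional cube with $m\ge2$ lexicographically ordered objectives. Existing nonparametric guarantees for general $m$ require a finite local trade-off $\lambda_*$. For differentiable payoffs, however, $\lambda_*$ is infinite at an interior optimum unless that optimum is stationary for every objective. We make no assumption on $\lambda_*$. We assume instead that the payoffs are $\beta$-Hölder with $\beta\ge1$, that the optimal arms are interior, and that each objective has quadratic growth on the arms that are optimal for the higher priorities. The learner knows $\beta$ and a sufficiently large regularity constant.

For $m\ge3$, $\beta\ge m+1$ and $d\ge m-2$, we prove that the minimax value of the largest regret among the objectives is $\widetilde\Theta(T^{(2\beta-2)/(3\beta-m)})$. For $m=2$ and $\beta\ge3$ it is $\widetilde\Theta(\sqrt T)$. The constants depend on $d$, but the exponents do not. The threshold $m+1$ is sharp: for every $\beta<m+1$, the optimal exponent tends to one as $d$ grows. For $m\ge3$, $\beta\le m-1$ and $d\ge2m$, the exponent is $1-\Theta(2^{\beta-m}/d)$.

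**Keywords:** Multiobjective Online Learning, Continuum-armed Bandits, Lexicographic Order, Hölder Smoothness

## 1 Introduction

Many decision problems have objectives of unequal rank. A redundant robot, for example, first keeps its balance, then uses its remaining freedom to reach a target, and only then adjusts its posture (Escande et al., 2014). Lexicographic bandits model the task of learning such a decision from noisy trials. The optimal arm $x_*$ maximizes the first expected payoff $\mu^1$, maximizes $\mu^2$ among the maximizers of $\mu^1$, and so on up to $\mu^m$. A learner who plays $a_1,\dots,a_T$ is judged by the general regret

$$R^i(T)=\sum_{t=1}^T\Delta^i(a_t),\qquad \Delta^i(x)=\mu^i(x_*)-\mu^i(x),\qquad i\in[m].$$

Xue et al. (2025a) studied this problem for Lipschitz payoffs. Their bounds depend on the **local trade-off** $\lambda_*$, the least $\lambda\ge0$ such that

$$-\Delta^i(x)\le\lambda\max_{j<i}\Delta^j(x)\quad\text{for all arms }x\text{ and all }i\ge2.\tag{1}$$

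Given $\lambda\ge\lambda_*$, their algorithm attains a zooming rate on objective $i$, multiplied by $1+\lambda+\dots+\lambda^{i-1}$. They ask for algorithms that handle any $m$ without knowledge of $\lambda_*$, and they observe that $\lambda_*$ can be infinite.

For smooth payoffs, any first-order conflict makes it infinite. Suppose that the payoffs are differentiable, $x_*$ is interior, and (1) holds. Then $\nabla\mu^1(x_*)=0$. If the first $i-1$ gradients vanish at $x_*$, then (1) gives $\mu^i(x)-\mu^i(x_*)\le o(|x-x_*|)$, so the $i$-th gradient vanishes too. Thus (1) forces $x_*$ to be stationary for every objective. It fails already for $\mu^1(x)=-x^2$ and $\mu^2(x)=x$.

We therefore ask what priorities cost when smooth objectives do conflict. We assume quadratic growth at each priority level and place no trade-off condition on the objectives.

The usual method keeps the arms whose estimated payoff is nearly maximal, one objective after another. Under quadratic growth, each such filter turns an error $\varepsilon$ into $\sqrt\varepsilon$, so the accuracy exponent is halved at every level. We show that smoothness allows a much smaller loss. If the payoffs are known to accuracy $h^\beta$, the successive optimal sets can be located to accuracies $h^{\beta-1},h^{\beta-2},\dots$. Each priority costs one derivative, and square roots begin only when at most two derivatives remain. Our lower bounds show that both kinds of loss occur.

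The following results hold under the assumptions of Section 2, with a sufficiently large regularity constant for the lower bounds.

- **Minimax regret.** For $m\ge3$, $\beta\ge m+1$ and $d\ge m-2$, the minimax value of $\mathrm E[\max_iR^i(T)]$ is $\widetilde\Theta(T^{(2\beta-2)/(3\beta-m)})$. We also find the rate for smaller $d$. For $m=2$ and $\beta\ge3$, the value is $\widetilde\Theta(\sqrt T)$.
- **The price of protecting the first objective.** For $m\ge3$ and $\beta\ge m+1$, we determine, up to logarithms, the least worst-objective regret that is compatible with a given regret budget for the first objective.
- **A sharp threshold.** The optimal exponent of $T$ stays bounded away from one as $d\to\infty$ if and only if $\beta\ge m+1$.
- **Exponential loss below the threshold.** For $m\ge3$, $\beta\le m-1$ and $d\ge2m$, the optimal exponent lies between $1-9\cdot2^{\beta-m}/d$ and $1-2^{\beta-m}/d$.

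These results are statistical. The constants can grow exponentially with $d$, and we do not claim computational efficiency.

## 2 Preliminaries

This section describes the learning protocol and the class of instances.

### 2.1 Learning Setting

The arm space is $\mathcal X=[-1,1]^d$, with the Euclidean norm $|\cdot|$ and closed balls $B(c,r)$. The horizon $T\ge2$ is known. In round $t$ the learner plays $a_t\in\mathcal X$ and observes $\mu^i(a_t)+\eta_t^i$ for all $i\in[m]$. Given the past and $a_t$, each $\eta^i_t$ is centered and 1-sub-Gaussian.

Define the nested optimal sets

$$\mathcal M_0=\mathcal X,\qquad \mathcal M_i=\operatorname*{argmax}_{x\in\mathcal M_{i-1}}\mu^i(x),$$

and let $\mu_*^i$ be the $i$-th maximum. The optimal arms form $\mathcal M_m$, and $\Delta^i=\mu^i_*-\mu^i$.

### 2.2 Smoothness and Quadratic Growth

For $s>0$, put $\ell=\lceil s\rceil-1$. The Hölder norm $\|F\|_s$ is the largest of the supremum norms of $F,DF,\dots,D^\ell F$ and the $(s-\ell)$-Hölder constant of $D^\ell F$. Derivatives are measured in operator norm.

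Fix $\beta\ge1$ and $L\ge1$, and write $\kappa=1/L$. The class $\mathcal F$ consists of the instances with the following properties.

- **(A1)** $\|\mu^i\|_\beta\le L$ for all $i$. In particular, each $\mu^i$ is $L$-Lipschitz.
- **(A2)** $\Delta^i(x)\ge\kappa\operatorname{dist}(x,\mathcal M_i)^2$ for all $i$ and all $x\in\mathcal M_{i-1}$.
- **(A3)** $\mathcal M_m\subseteq[-1/2,1/2]^d$.

We assume neither concavity nor a unique optimal arm, and the dimensions of the sets $\mathcal M_i$ are unknown. Condition (A2) does not restrict $\mu^i$ outside $\mathcal M_{i-1}$, so it allows $\lambda_*=\infty$. For example, every prioritized least-squares problem $\mu^i(x)=-|A_ix-b_i|^2$ satisfies (A2) for some $\kappa>0$, by the error bound of Hoffman (1952).

The **minimax regret** is

$$\mathcal R(T)=\inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \mathrm E\Big[\max_{i\in[m]}R^i(T)\Big],$$

where the supremum also ranges over the noise distributions. The maximum is nonnegative because $R^1(T)\ge0$. Throughout, $C$ denotes a positive constant that depends only on $(\beta,L,d,m)$ and may change from line to line.

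## 3 Related Work

We review the three lines of work on which our results build.

### 3.1 Lexicographic Bandits

Tekin and Turgay (2018) treated two objectives in a contextual model. They maximize the second objective over arms that are nearly optimal for the first, and our final selection step uses this idea. Hüyük and Tekin (2021) obtained the rate $T^{2/3}$ for finitely many arms under priority-based regret, which charges an objective only when all higher ones are exactly optimal.

The closest work is Xue et al. (2025a). Besides the bound described above, it gives an algorithm for $m=2$ that does not take $\lambda_*$ as input, although its bound still involves $\lambda_*$. Related papers cover linear payoffs (Xue et al., 2025b) and best arm identification (Xue et al., 2026). Our value filter comes from this literature. We know of no earlier sublinear bound on $\mathcal F$ for $m\ge3$.

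### 3.2 Smooth Single-objective Problems

Zooming algorithms adapt to the size of the near-optimal set (Kleinberg et al., 2008), and they achieve $\widetilde O(\sqrt T)$ regret near nondegenerate maxima (Bubeck et al., 2011). Polyak and Tsybakov (1990) determined how higher smoothness helps noisy optimization. Akhavan et al. (2023) and Zhang et al. (2026) give recent refinements, and Wang et al. (2018) study nonconvex functions. Our lower bounds use two standard devices: bounding information by regret (Shamir, 2013), and hiding one of many disjoint bumps (Kleinberg, 2004).

### 3.3 Geometry of Nested Optimization

Rebjock and Boumal (2023) proved that quadratic growth of a $C^p$ function, $p\ge2$, makes its optimal set locally a $C^{p-1}$ manifold. Lemma 2 is a quantitative, iterated version of that fact, which also controls estimation error. Our estimator resembles the ridge estimators of Genovese et al. (2014).

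Higher derivatives are known to arise when one differentiates through nested optimization problems (Sato et al., 2021). Masiha et al. (2025) study selection from a manifold of minimizers in bilevel optimization. Chains of square roots are familiar from error bounds for semidefinite programs (Sturm, 2000). These works do not address lexicographic regret.

## 4 Lexicographic Smooth Bandits

We first present the algorithm and its guarantees, and then give the analysis.

### 4.1 Algorithms

The constants $A,C_1,K,j_0$ and $h_{\rm init}$ below depend only on $(\beta,L,d,m)$. They are fixed in Section 4.2.

#### 4.1.1 Selection by Ridges and Filters

Algorithm 1 handles the first $q$ objectives by **ridge steps** and the later ones by value filters. A ridge step finds the directions in which the estimated payoff is strongly curved, and maximizes only along those directions. The flat directions remain available to lower priorities.

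Call $q\in\{0,\dots,m-1\}$ **admissible** if $q=0$ or $\min\{q,d\}<\beta-1$. The accuracy exponents for an admissible $q$ are

$$e_i=\beta-\min\{i,d\}\quad(0\le i\le q),\qquad e_i=e_{i-1}/2\quad(q<i\le m).\tag{2}$$

For a subspace $V$, let $V(\rho)$ be its closed ball of radius $\rho$ about zero, and let $P_V$ be the orthogonal projection onto $V$.

**Algorithm 1** Ridges and Filters (RF)

*Input:* estimates $\hat\mu^1,\dots,\hat\mu^m$, center $c$, radius $r$, mesh $h$, admissible $q$.

1. Set $\rho_i=rA^{-i}$, $V_0=\mathbb R^d$, and $\hat\varphi_0(u)=c+u$ on $V_0(\rho_0)$.
2. For $i=1,\dots,q$:
   - Put $\hat F=\hat\mu^i\circ\hat\varphi_{i-1}$.
   - Let $N_i$ be spanned by the eigenvectors of $-\nabla^2\hat F(0)$ with eigenvalue at least $\kappa$. Let $V_i$ be its orthogonal complement in $V_{i-1}$.
   - For $v\in V_i(\rho_i)$, let $\hat\psi(v)$ maximize $\hat F(v+w)$ over $w\in N_i(\rho_{i-1}/2)$. Set $\hat\varphi_i(v)=\hat\varphi_{i-1}(v+\hat\psi(v))$.
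3. Let $S$ be the image of $\hat\varphi_q$, and set $\varepsilon=C_1h^{e_q}$.
4. For $i=q+1,\dots,m-1$, replace $S$ by $\{x\in S:\hat\mu^i(x)\ge\max_S\hat\mu^i-4L\varepsilon\}$, and then replace $\varepsilon$ by $4L\sqrt\varepsilon$.
5. Return a maximizer of $\hat\mu^m$ over $S$.

#### 4.1.2 Zooming with Ridges and Filters

Let $\alpha=\ln(2mT/\delta)$. When $r/h$ is an integer, the procedure $\mathrm{Fit}(c,r,h)$ makes $\lceil8\alpha h^{-2\beta}\rceil$ sweeps through the grid

$$(c+h\mathbb Z^d)\cap(c+[-r,r]^d),$$

playing every point once per sweep. It rounds the empirical means to the nearest multiples of $h^\beta$. For each $i$, it returns a function $\hat\mu^i$ with $\|\hat\mu^i\|_\beta\le L$ that is within $h^\beta$ of the rounded means on the grid. Rounding leaves only countably many possible inputs, so all choices can be made measurably.

**Algorithm 2** Zooming with Ridges and Filters (ZRF)

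*Input:* confidence parameter $\delta\in(0,1)$ and target mesh $\bar h\in(0,1]$.

1. Let $q$ be the largest admissible integer. Set $b=\min\{1,e_m\}$ and $J=\max\{j_0,\lceil\log_2(1/\bar h)\rceil\}$.
2. Run $\mathrm{Fit}(0,1,h_{\rm init})$. Obtain $c_{j_0}$ from RF with no ridge steps, starting from $S=\mathcal X$.
3. For $j=j_0,\dots,J$, set $h_j=2^{-j}$ and $r_j=h_j\lceil Kh_j^{b-1}\rceil$. Run $\mathrm{Fit}(c_j,r_j,h_j)$, and obtain $c_{j+1}$ from RF with $q$ ridge steps.
4. Run RF again on the data of phase $J$, now with $q'=\min\{q,m-2\}$ ridge steps. Play its output in all remaining rounds.

The algorithm stops at round $T$. If any step is undefined, it plays the origin from then on.

**Theorem 1** *Let $m\ge3$, $\beta\ge\min\{m+1,d+2\}$ and $R_0\ge\sqrt T$. Run ZRF with $\bar h=R_0^{-1/(2\beta-2)}$. On every instance in $\mathcal F$, with probability at least $1-\delta$,*

$$R^1(T)\le C\alpha R_0,\qquad R^i(T)\le C\Big(\alpha R_0+TR_0^{-\frac{\beta-k_i}{2\beta-2}}\Big)\quad(2\le i\le m),$$

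*where $k_i=\min\{i-1,m-2,d\}$.*

**Remark 1** Put $k=\min\{m-2,d\}$ and $R_0=T^{(2\beta-2)/(3\beta-2-k)}$. Then every objective has regret $O(\alpha R_0)$. Neither the algorithm nor the bound involves $\lambda_*$.

For two objectives, a different final arm gives the single-objective rate.

**Theorem 2** *Let $m=2$ and $\beta\ge3$. Run ZRF with $\bar h=T^{-1/(4\beta-4)}$, with Step 4 replaced by the rule in Appendix C. On every instance in $\mathcal F$, with probability at least $1-\delta$, both regrets are at most $C\alpha\sqrt T$.*

The next bound applies at every smoothness.

**Theorem 3** *Let $m\ge2$ and $\beta\ge1$, and let $\nu=e_{m-2}$ for the largest admissible $q$. Run ZRF with $\bar h=T^{-1/(2\beta+d+\nu)}$. On every instance in $\mathcal F$, with probability at least $1-\delta$,*

$$\max_iR^i(T)\le C\alpha\,T^{1-\nu/(2\beta+d+\nu)}.$$

### 4.2 Analysis

We use four lemmas. The first is standard and is proved in Appendix A.

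**Lemma 1** *Let $s\ge1$, $0<h\le1$ and $\|F\|_s\le D$. The following hold with $C$ depending only on $s$ and $d$.*

*(a) Let the domain be $c+[-r,r]^d$, where $r/h\ge s$ is an integer. If $|F|\le Dh^s$ on the grid of mesh $h$, then $|F|\le CDh^s$ everywhere.*

*(b) Let the domain be a ball of radius at least $h$. If $|F|\le Dh^s$, then $\|D^jF\|\le CDh^{s-j}$ for all integers $0\le j<s$.*

Completed calls of Fit involve at most $T$ grid points in total. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta$, every empirical mean in these calls is within $h^\beta/2$ of the true payoff. We work on this event from now on. The true payoffs are then feasible in each fit, and Lemma 1(a) gives a constant $C_0$ such that

$$\|\hat\mu^i\|_\beta\le L,\qquad|\hat\mu^i-\mu^i|\le C_0h^\beta\ \text{ on }c+[-r,r]^d\subseteq\mathcal X.\tag{3}$$

The next lemma is the main step, and is proved in Appendix B. It says that the ridge steps recover the true optimal sets, although the estimates need not satisfy (A2) or have any ties.

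**Lemma 2** *There are constants $A\ge16$, $r_0\in(0,1/8]$ and $C_1\ge C_0$ with the following property. Suppose that $q$ is admissible, (3) holds, and*

$$r\le r_0,\qquad\max\{h,|c-x_*|\}\le rA^{-m}\ \text{ for some }x_*\in\mathcal M_m.\tag{4}$$

*Then the ridge steps are well defined. For each $0\le i\le q$, there is a map $\varphi_i:V_i(\rho_i)\to B(c,r)$ such that:*

*(a) $\|\varphi_i\|_{e_i},\|\hat\varphi_i\|_{e_i}\le C_1$ and $|\varphi_i-\hat\varphi_i|\le C_1h^{e_i}$;*

*(b) $P_{V_i}(\varphi_i(v)-c)=v$ for all $v\in V_i(\rho_i)$;*

*(c) $\mathcal M_i\cap B(c,\rho_i)\subseteq\operatorname{im}\varphi_i\subseteq\mathcal M_i$;*

*(d) if $i\ge1$, then $\Delta^i\le C_1h^{e_{i-1}}$ and $\Delta^1\le C_1h^{2\beta-2}$ on $\operatorname{im}\hat\varphi_i$.*

**Lemma 3** *Let $0<\varepsilon\le1$, and let $S\subseteq\mathcal X$ be compact. Suppose that every point of $S$ is within $\varepsilon$ of $\mathcal M_{i-1}$, some $\tilde x\in S$ is within $\varepsilon$ of $\mathcal M_m$, and $|\hat\mu^i-\mu^i|\le\varepsilon$ on $S$. Then $\tilde x$ survives the filter $\hat\mu^i(x)\ge\max_S\hat\mu^i-4L\varepsilon$. Every survivor $x$ satisfies*

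$$\Delta^i(x)\le7L\varepsilon,\qquad\operatorname{dist}(x,\mathcal M_i)\le4L\sqrt\varepsilon.$$

**Proof.** Lipschitz continuity gives $\max_S\hat\mu^i\le\mu_*^i+2L\varepsilon$ and $\hat\mu^i(\tilde x)\ge\mu_*^i-2L\varepsilon$. Hence $\tilde x$ survives, and each survivor has $\Delta^i(x)\le6L\varepsilon+\varepsilon$. A point $x'\in\mathcal M_{i-1}$ nearest to $x$ then has $\Delta^i(x')\le8L\varepsilon$. By (A2),

$$\operatorname{dist}(x,\mathcal M_i)\le\varepsilon+L\sqrt{8\varepsilon}\le4L\sqrt\varepsilon.\qquad■$$

Decrease $r_0$ so that, for $h\le r_0$, all values of $\varepsilon$ in RF are at most one.

**Lemma 4** *Under the hypotheses of Lemma 2, there is a constant $C_2$ such that the output $x$ of RF satisfies*

$$|\Delta^i(x)|\le C_2h^{e_{i-1}}\ \ (i\in[m]),\qquad\Delta^m(x)\le C_2h^{e_q},\qquad\operatorname{dist}(x,\mathcal M_m)\le C_2h^{e_m}.$$

*If $q\ge1$, then also $\Delta^1(x)\le C_2h^{2\beta-2}$. The displayed bounds also hold for $q=0$ and initial set $S=\mathcal X$, provided that $h\le r_0$ and (3) holds on $\mathcal X$.*

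**Proof.** By Lemma 2(a,c), every point of the initial set $S$ is within $C_1h^{e_q}$ of $\mathcal M_q$, and some $\tilde x\in S$ is within $C_1h^{e_q}$ of $x_*$. Both facts are immediate when $q=0$ and $S=\mathcal X$.

Apply Lemma 3 for $i=q+1,\dots,m$, noting that the output would survive an $m$-th filter. This bounds $\operatorname{dist}(x,\mathcal M_m)$, and bounds $\Delta^i(x)$ from above for $i>q$. The images of the maps $\hat\varphi_i$ are nested, so Lemma 2(d) gives the upper bounds for $i\le q$. For every $i$, the point $x$ is within $Ch^{e_{i-1}}$ of $\mathcal M_{i-1}$, which gives $\Delta^i(x)\ge-Ch^{e_{i-1}}$.

Finally, the same point $\tilde x$ survives all the filters. Thus $\hat\mu^m(x)\ge\hat\mu^m(\tilde x)$, and

$$\Delta^m(x)\le LC_1h^{e_q}+2C_0h^\beta.\qquad■$$

#### 4.2.1 Choice of Constants

Set $K=(2^\beta C_2+\beta)A^m$, and choose $j_0$ so that $(K+1)h_{j_0}^b\le r_0$. We claim that every phase starts with

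$$\operatorname{dist}(c_j,\mathcal M_m)\le2^\beta C_2h_j^{e_m}.\tag{5}$$

By Lemma 4, the initial center is within $C_2h_{\rm init}^{\beta/2^m}$ of $\mathcal M_m$. Hence (5) holds for $j=j_0$ when $1/h_{\rm init}$ is a sufficiently large integer constant.

Suppose that (5) holds in phase $j$. Since $b\le\min\{1,e_m\}$ and $Kh_j^b\le r_j\le r_0$, condition (4) follows. Also $r_j/h_j\ge\beta$, and the sampling cube lies in $\mathcal X$ by (A3). Lemma 4 now gives (5) for $j+1$.

#### 4.2.2 Proofs of Theorems 1 and 3

Under the hypotheses of Theorem 1, we have $q=m-1$, $e_{m-1}\ge2$ and $b=1$. Each grid therefore has $O(1)$ points, and $r_j=O(h_j)$. The initial fit and phase $j_0$ take $O(\alpha)$ rounds.

For $j>j_0$, Lemma 4 gives $\Delta^i(c_j)\le Ch_j^2$ for every $i$. The grid is symmetric about $c_j$ and the gradients are Lipschitz, so first-order terms cancel in pairs:

$$\Delta^i(c_j+u)+\Delta^i(c_j-u)\le2\Delta^i(c_j)+C|u|^2\le Ch_j^2.$$

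A complete sweep thus costs $O(h_j^2)$ in every objective. A sweep interrupted by the horizon costs $O(1)$. Since $\bar h/C\le h_J\le\bar h$, the exploration regret of each objective is at most

$$C\alpha\sum_{j=j_0}^Jh_j^{2-2\beta}\le C\alpha\bar h^{2-2\beta}.\tag{6}$$

Now apply Lemma 4 to Step 4, which uses $q'=m-2\ge1$ ridge steps. The final arm has $\Delta^1\le C\bar h^{2\beta-2}$, and $\Delta^i\le C\bar h^{\beta-k_i}$ for $i\ge2$. Multiply these bounds by $T$ and add (6). As $T/R_0\le R_0$, this proves Theorem 1.

For Theorem 3, each grid has $O(h_j^{-d})$ points, so exploration takes $O(\alpha\bar h^{-2\beta-d})$ rounds. The exponents $e_0,\dots,e_{m-2}$ are the same for $q$ and $q'$. By Lemma 4, the final arm has $\Delta^i\le C\bar h^\nu$ for every $i$. Substituting $\bar h$ completes the proof. ■

## 5 Lower Bounds

In this section $L\ge L_0$, where $L_0$ is a sufficiently large constant depending only on $(\beta,d,m)$. The noise variables are independent standard Gaussians.

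**Theorem 4** *(a) Let $1\le k\le\min\{m-2,d\}$, $\beta>k+1$ and $R_0\ge\sqrt T$. Suppose that an algorithm has $\mathrm E[R^1(T)]\le R_0$ throughout $\mathcal F$. Then on some instance in $\mathcal F$, with probability at least $3/8$,*

$$\max\{R^{k+1}(T),R^{k+2}(T)\}\ge C^{-1}TR_0^{-\frac{\beta-k}{2\beta-2}}.$$

*(b) For all $\beta$, $d$ and $m$, we have $\mathcal R(T)\ge C^{-1}\sqrt T$.*

**Theorem 5** *Let $m\ge2$ and $d\ge2m$.*

*(a) If $1\le\beta<m+1$, then $\mathcal R(T)\ge C^{-1}T^{1-\Gamma/d}$, where $\Gamma=2^{m+2}/\min\{1/2,\,m+1-\beta\}$.*

*(b) If $m\ge3$ and $1\le\beta\le m-1$, then $\mathcal R(T)\ge C^{-1}T^{1-9\cdot2^{\beta-m}/d}$.*

Together with Section 4, these give our main result.

**Corollary 1** *Let $L\ge L_0$.*

*(a) If $m\ge3$ and $\beta\ge\min\{m+1,d+2\}$, then*

$$C^{-1}T^\theta\le\mathcal R(T)\le CT^\theta\ln T,\qquad\theta=\frac{2\beta-2}{3\beta-\min\{m,d+2\}}.$$

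*(b) If $m=2$ and $\beta\ge3$, the same bounds hold with $\theta=1/2$.*

*(c) If $m\ge3$, $1\le\beta\le m-1$ and $d\ge2m$, then*

$$C^{-1}T^{1-9\cdot2^{\beta-m}/d}\le\mathcal R(T)\le CT^{1-2^{\beta-m}/d}\ln T.$$

**Remark 2** For $\beta\ge m+1$, the exponent is at most $2m/(2m+3)$ in every dimension. For $\beta<m+1$, Theorem 5(a) shows that it tends to one as $d\to\infty$. This is the sharp threshold.

**Remark 3** In the setting of Corollary 1(a), Theorems 1 and 4(a) match up to logarithms for every budget $\sqrt T\le R_0\le T^\theta$. For example, let $m=3$ and $\beta\ge4$. All objectives can have regret $\widetilde O(T^{2/3})$. If the first must have regret $\widetilde O(\sqrt T)$, the optimal bound for the worst objective becomes $\widetilde\Theta(T^{3/4})$.

### 5.1 Hiding a Perturbation in the First Objective

For $1\le k\le\min\{m-1,d\}$, write $x=(x_1,\dots,x_k,y)$ with $y\in\mathbb R^{d-k}$. Consider the payoffs

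$$\mu^1=p_0(x)-x_1^2,\qquad\mu^i=x_{i-1}-x_i^2\ \ (2\le i\le k),\qquad\mu^{k+1}=x_k-|y|^2.\tag{7}$$

If $m\ge k+2$, set $\mu^{k+2}=-\mu^{k+1}$ and let all later objectives be zero. The **base instance** has $p_0=0$. It belongs to $\mathcal F$, its optimal arm is the origin, and all its optimal values are zero.

The alternatives change only $p_0$. A generic change would destroy the ties that make lower priorities matter, so we construct $p_0$ to preserve them.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Say that a function has **order $s$** if it equals $h^sP(x/h)$, where $P$ and its derivatives up to order $\lceil\beta\rceil$ are bounded in terms of $(\beta,d,m)$. The following lemma is proved in Appendix D.

**Lemma 5** *Let $0\le q\le k$, with $q=0$ or $\beta-q>1$. Let $p_q$ be a function of $x'=(x_{q+1},\dots,x_d)$ of order $\beta-q$. Define*

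$$p_{i-1}=\chi(x_i/h)\,(2x_ip_i-p_i^2),\qquad i=q,\dots,1.\tag{8}$$

*For all sufficiently small $h$, the instance (7) has these properties.*

*(a) Each $p_i$ has order $\beta-i$, and $p_0$ vanishes wherever $p_q$ does. Condition (A1) holds.*

*(b) For $i\le q$, condition (A2) holds and $\mathcal M_i=\{x\in\mathcal X:x_j=p_j(x)\text{ for }1\le j\le i\}$.*

*(c) The parametrization of $\mathcal M_q$ by $x'$ is 2-Lipschitz, and its first $q$ coordinates are at most $h/4$ in absolute value.*

Let $\mathrm P_0$ and $\mathrm P_1$ be the laws of the history under the base instance and an alternative. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathrm P_0,\mathrm P_1)=\tfrac12\,\mathrm E_0\sum_{t=1}^Tp_0(a_t)^2.\tag{9}$$

If this is at most $1/8$, Pinsker's inequality gives, for every event $E$,

$$\max\{\mathrm P_0(E^c),\mathrm P_1(E)\}\ge3/8.\tag{10}$$

Suppose in addition that $m\ge k+2$ and that the alternative has $\mu_*^{k+1}=\zeta>0$. Take $E=\{\sum_t\mu^{k+1}(a_t)<T\zeta/2\}$. Since $R^{k+2}=-R^{k+1}$, on one of the two instances we have, with probability at least $3/8$,

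$$\max\{R^{k+1}(T),R^{k+2}(T)\}\ge T\zeta/2.\tag{11}$$

Below, $\gamma>0$ denotes a sufficiently small constant.

### 5.2 Proof of Theorem 4

**Part (a).** Apply Lemma 5 with $q=k$ and the constant function $p_k=\zeta=h^{\beta-k}$. On $\mathcal M_k$ we have $\mu^{k+1}=\zeta-|y|^2$. Hence $\mu_*^{k+1}=\zeta$, and (A2) holds at level $k+1$ by Lemma 5(c). The set $\mathcal M_{k+1}$ is a single point near the origin, so the alternative belongs to $\mathcal F$.

By (8) and $|p_1|\le Ch^{\beta-1}$,

$$p_0(x)^2\le C\big(h^{2\beta-2}x_1^2+h^{4\beta-4}\big).$$

In the base instance, $x_1^2=\Delta^1(x)$. Thus (9) is at most $C(h^{2\beta-2}R_0+Th^{4\beta-4})$. Choose $h^{2\beta-2}=\gamma/R_0$. Since $R_0\ge\sqrt T$, the divergence is at most $1/8$, and (11) proves the claim.

**Part (b).** Take $\mu^1=2\tau x_1-|x|^2$ with $\tau\in\{0,T^{-1/4}/2\}$, and let the other objectives be zero. We may assume that $\mathrm E_0[R^1(T)]\le\sqrt T/4$. The divergence is then at most $\mathrm E_0[R^1(T)]/(2\sqrt T)\le1/8$. For every sequence of arms, the first-objective regrets in the two instances sum to at least $\sqrt T/8$. By (10), in one instance this regret is at least $\sqrt T/16$ with probability at least $3/8$. ■

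### 5.3 Proof of Theorem 5

Both parts use alternatives indexed by a set $\mathcal W\subset2h\mathbb Z^{d-k}$. In alternative $w$, the function $p_q$ vanishes unless $|y-w|<h$. The perturbations $p_0$ are therefore nonzero on disjoint sets, and each is bounded by $Ch^\beta$. Summing (9) over $\mathcal W$ shows that some alternative satisfies

$$\mathrm{KL}(\mathrm P_0,\mathrm P_1)\le CTh^{2\beta}/|\mathcal W|.\tag{12}$$

**Part (a).** It suffices to treat $m+1/2\le\beta<m+1$. For smaller $\beta$, use the instances of smoothness $m+1/2$ and enlarge $L_0$.

Put $q=k=m-1$, $s=\beta-k\in(1,2)$ and $\zeta=h^s$. Let $\mathcal W$ contain the lattice points with $|w|^2\le\zeta$, and set

$$p_k=\chi(|y-w|/h)\,\big(\zeta+|y|^2-|y-w|^2\big).$$

The bracket equals $\zeta+|w|^2+2w\cdot(y-w)$, and $h|w|\le h^s$. So $p_k$ has order $s$. On $\mathcal M_k$, abbreviating the cutoff by $\chi$, we get

$$\zeta-\mu^m=\chi\,|y-w|^2+(1-\chi)(\zeta+|y|^2)\ge\tfrac12|y-w|^2,$$

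with equality at $y=w$. Each alternative therefore belongs to $\mathcal F$ and has $\mu^m_*=\zeta$.

Since $d-k\ge d/2$ and $1-s/2=(m+1-\beta)/2$,

$$|\mathcal W|\ge C^{-1}h^{-(d-k)(1-s/2)}\ge C^{-1}h^{-d(m+1-\beta)/4}.$$

The choice $h=\gamma T^{-4/(d(m+1-\beta))}$ makes (12) at most $1/8$.

Put $\varepsilon=(\zeta/4)^{2^k}$. Let $E$ be the event that the played arms, evaluated in the base instance, have $R^i(T)\le T\varepsilon$ for all $i\le k$. Write $\bar x_i$ for the average $i$-th coordinate of these arms. On $E$, Jensen's inequality gives

$$\bar x_1^2\le\varepsilon,\qquad\bar x_i^2\le\bar x_{i-1}+\varepsilon\quad(2\le i\le k).$$

By induction, $\bar x_i\le2\varepsilon^{2^{-i}}$, so $\bar x_k\le\zeta/2$. On $E$, the alternative therefore has $R^m(T)\ge T\zeta/2\ge T\varepsilon$. Now (10) yields

$$\mathcal R(T)\ge\tfrac38T\varepsilon\ge C^{-1}Th^{2^m}\ge C^{-1}T^{1-\Gamma/d}.$$

**Part (b).** Put $k=m-2$ and $q=\max\{0,\lceil\beta\rceil-2\}\le k-1$, and let $s=\beta-q\in[1,2]$. This $q$ is the largest admissible integer, and $\nu=e_{m-2}=s2^{q-k}\le1$. Since $1/2\le s2^{-s}\le9/16$ on $[1,2]$,

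$$2\cdot2^{\beta-m}\le\nu\le\tfrac94\cdot2^{\beta-m}.\tag{13}$$

Define $z_{q+1}=2h^{s/2}$, and $z_{j+1}=\sqrt{z_j}$ for $q<j<k$. Then $z_k\ge h^\nu\ge h$. Let $\mathcal W$ contain the lattice points with $|w|^2\le z_k/2$. For $z=(z_{q+1},\dots,z_k,w)$, set

$$p_q=\chi(|x'-z|/h)\,\big(x_{q+1}^2-|x'-z|^2\big).$$

Because $s\le2$, this function has order $s$, and its cutoff vanishes on $\{x_{q+1}=0\}$.

We verify (A2) at the remaining levels in the coordinates $x'$ on $\mathcal M_q$. By Lemma 5(c), this changes the growth constant by at most a factor of four. For $q<j\le k$, let

$$Z_j=\{x':x_{q+1}=\dots=x_j=0\}\cup\{z\}.$$

- At level $q+1$, we have $\mu^{q+1}=-(1-\chi)x_{q+1}^2-\chi|x'-z|^2$. This vanishes on $Z_{q+1}$ and is at most $-\operatorname{dist}(x',Z_{q+1})^2$.
- For $q+2\le j\le k$, the payoff $\mu^j$ is zero at $z$ and equals $-x_j^2$ on the rest of $Z_{j-1}$. Its maximizers form $Z_j$, with growth constant one.
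- At level $k+1$, the payoff is $\zeta=z_k-|w|^2\ge z_k/2$ at $z$, and $-|y|^2$ on the rest of $Z_k$. For small $h$, we have $|z|^2\le kz_k^2+z_k/2\le2\zeta$. Hence $|x'-z|^2\le4(\zeta+|y|^2)$ on the rest of $Z_k$, which is quadratic growth about $z$.

The optimal arm is unique and close to the origin. So each alternative belongs to $\mathcal F$ and has $\mu_*^{k+1}\ge h^\nu/2$.

Finally, $|\mathcal W|\ge C^{-1}h^{-(d-k)/2}\ge C^{-1}h^{-d/4}$. Taking $h=\gamma T^{-4/d}$ makes (12) at most $1/8$. By (11), $\mathcal R(T)\ge C^{-1}T^{1-4\nu/d}$, and (13) completes the proof. ■

### 5.4 Proof of Corollary 1

Use $\delta=1/T$ in the upper bounds. The failure event then contributes at most $2L$ to the expectation.

For (a), take $R_0=T^\theta$ and $k=\min\{m-2,d\}$, so that $TR_0^{-(\beta-k)/(2\beta-2)}=R_0$. Theorem 1 gives the upper bound. Every algorithm either has $\mathrm E[R^1(T)]>R_0$ on some instance or is covered by Theorem 4(a), which gives the lower bound.

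Part (b) combines Theorems 2 and 4(b). Part (c) follows from Theorems 3 and 5(b), using (13) and $2\beta+\nu\le d$. ■

## 6 Further Discussion

We record a consequence for estimation and then comment on the regret criterion.

### 6.1 Optimal Values and Derivatives

The optimal value of objective $i$ can be estimated at the classical pointwise rate for a derivative of order $i-1$ in one variable, and no faster.

**Corollary 2** *Let $L\ge L_0$, $\beta\ge\min\{m+1,d+2\}$ and $2\le i\le\min\{m,d+1\}$. Over $\mathcal F$, the minimax expected absolute error for estimating $\mu_*^i$ from $T$ adaptive trials is $\widetilde\Theta(T^{-(\beta-i+1)/(2\beta)})$.*

**Proof.** In this regime, exploration in ZRF takes $O(\alpha\bar h^{-2\beta})$ rounds. For large $T$, it finishes within the budget with $\delta=1/T$ and $\bar h=(C\alpha/T)^{1/(2\beta)}$. By (3) and Lemma 4, the estimate $\hat\mu^i(c_{J+1})$ has error $O(\bar h^{\beta-i+1})$. Estimates can be kept in $[-L,L]$, so the failure event contributes $O(1/T)$.

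For the lower bound, use the two instances from the proof of Theorem 4(a) with $k=i-1$. Their construction needs only $m\ge k+1$. Their values of $\mu^i_*$ differ by $h^{\beta-i+1}$, and (9) is at most $CTh^{2\beta}$. Take $h=\gamma T^{-1/(2\beta)}$ and apply (10). ■

### 6.2 The Regret Criterion

General regret is signed, so gains in a lower objective can offset losses in that objective. Our symmetric exploration uses this cancellation, and so does Theorem 2. The upper bounds make no claim about the sum of the positive parts of the gaps.

The lower bounds concern the regret realized on a run, as high-probability guarantees do. Except for Theorem 4(b), they make no claim about $\max_i\mathrm E[R^i(T)]$, where different runs can also cancel.

## 7 Conclusion and Future Work

For Hölder payoffs with quadratic growth at each level and interior optimal arms, any number of lexicographic objectives can be learned without a finite trade-off parameter. We determined the minimax regret up to a logarithmic factor when $\beta\ge m+1$. We also showed that this is exactly the range in which the exponent stays bounded away from one in high dimension.

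Below the threshold our exponents do not match exactly. For $m\ge3$, $\beta\le m-1$ and $d\ge2m$, their distances from one agree within a factor of nine. The exact exponent there remains open, as do adaptation to an unknown $\beta$ and efficient algorithms for concave payoffs.

## Appendix A. Proof of Lemma 1

Fix a point $x$, and let $P$ be the Taylor polynomial of $F$ at $x$ of degree $\ell=\lceil s\rceil-1$. At distance $O(h)$ from $x$, we have $|F-P|=O(Dh^s)$.

For (a), choose a block of $(\ell+1)^d$ adjacent grid points within distance $O(h)$ of $x$. On this block, $|P|=O(Dh^s)$. Tensor-product Lagrange interpolation reproduces $P$ and has bounded weights at $x$. Hence $|F(x)|=|P(x)|=O(Dh^s)$.

For (b), choose a ball of radius $h/2$ that contains $x$ and lies in the domain. On this ball, $|P|=O(Dh^s)$. Rescale it to the unit ball. All norms on polynomials of degree at most $\ell$ are equivalent, so $\|D^jF(x)\|=\|D^jP(x)\|=O(Dh^{s-j})$. ■

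## Appendix B. Proof of Lemma 2

We use the standard Hölder calculus on convex sets of bounded diameter. A bound on $\|F\|_s$ controls the norms of lower order. Such bounds are preserved under products, and under inversion of matrices whose inverses are uniformly bounded. Also, $\|F\circ g\|_s$ is bounded in terms of $\|F\|_s$ and $\|g\|_{\max\{s,1\}}$.

We prove the lemma by induction, with $e_i$ replaced by

$$s_i=\beta-|\{j\le i:N_j\ne\{0\}\}|\ \ge\ e_i.$$

The constants $C$ below do not depend on $A$ or $r_0$. We impose finitely many conditions that hold when $A$ is large and $r_0$ is small relative to these constants.

For $i=0$, take $\varphi_0=\hat\varphi_0$. Now let $i\ge1$, and write $V,\rho,s,\varphi,\hat\varphi$ for the objects at level $i-1$.

If $V=\{0\}$, then (c) gives $\varphi(0)=x_*\in\mathcal M_i$, and $\varphi_i=\varphi$ has all the required properties. Otherwise, at most $\min\{q,d\}-1$ earlier spaces $N_j$ are nonzero, so admissibility gives $s>2$.

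On $V(\rho)$, define

$$F=\mu^i\circ\varphi-\mu_*^i,\qquad\hat F=\hat\mu^i\circ\hat\varphi-\mu_*^i,\qquad Z=\{F=0\}=\varphi^{-1}(\mathcal M_i).$$

Subtracting $\mu^i_*$ does not affect the ridge step. We have $F\le0$. By (b), (c) and (4), the point $z_*=P_V(x_*-c)$ satisfies $\varphi(z_*)=x_*$. Thus $z_*\in Z$ and $|z_*|\le\rho/A$.

**Step 1: growth in the chart.** Let $|u|\le\rho/\sqrt A$, and let $x'$ be a point of $\mathcal M_i$ nearest to $\varphi(u)$. For large $A$,

$$|x'-c|\le2|\varphi(u)-x_*|+|x_*-c|\le C\rho/\sqrt A\le\rho.$$

By (c), $x'=\varphi(z)$ for some $z\in Z$. By (b), $|u-z|\le|\varphi(u)-x'|$. Therefore (A2) gives

$$-F(u)\ge\kappa\operatorname{dist}(u,Z)^2\qquad\text{for }|u|\le\rho/\sqrt A.\tag{14}$$

This argument does not use $s>2$. Any point of $Z$ nearest to such a $u$ has norm at most $3\rho/\sqrt A<\rho$. It is an interior maximizer, so $\nabla F$ vanishes there.

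**Step 2: a spectral gap.** The induction hypothesis and (3) give $\|F\|_s,\|\hat F\|_s\le C$ and $|F-\hat F|\le Ch^s$. By Lemma 1(b),

$$|\nabla F-\nabla\hat F|\le Ch^{s-1},\qquad\|\nabla^2F-\nabla^2\hat F\|\le Ch^{s-2}.\tag{15}$$

Put $H=-\nabla^2\hat F(0)$. Both Hessians are Hölder continuous, and $h\le\rho\le r_0$. For small $r_0$, we therefore have

$$\|\nabla^2F+H\|\le\kappa/4,\qquad\|\nabla^2\hat F+H\|\le\kappa/4\qquad\text{on }V(\rho).\tag{16}$$

The matrix $H_*=-\nabla^2F(z_*)$ is positive semidefinite. Let $\omega$ be a unit eigenvector with eigenvalue $\sigma>0$, and let $z_t\in Z$ be nearest to $z_*+t\omega$. Since $|z_t-z_*|\le2t$, the vectors $(z_t-z_*)/t$ converge to some $\xi$ along a sequence $t\downarrow0$.

Expanding $F(z_t)=0$ at $z_*$ gives $\xi^\top H_*\xi=0$. Hence $H_*\xi=0$ and $\xi\perp\omega$. Dividing (14) at $z_*+t\omega$ by $t^2$ and passing to the limit gives

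$$\sigma/2\ge\kappa|\omega-\xi|^2\ge\kappa.$$

So the spectrum of $H_*$ lies in $\{0\}\cup[2\kappa,\infty)$. By (16) and Weyl's inequality, the spectrum of $H$ lies in $[-\kappa/4,\kappa/4]\cup[7\kappa/4,\infty)$. Write $N=N_i$ and $W=V_i$. It follows that $\|P_WH\|\le\kappa/4$, and that $F$ and $\hat F$ are $\kappa$-strongly concave along $N$.

**Step 3: the two ridges.** For $v\in W(\rho/A)$, let $\psi(v)$ maximize $F(v+\cdot)$ over $N(\rho/2)$. Both $\psi(v)$ and $\hat\psi(v)$ are unique.

Since $\nabla F(z_*)=0$, both $|\nabla F(v)|$ and $|\nabla\hat F(v)|$ are at most $C\rho/A$; for the latter, use (15) and $h\le\rho/A$. Strong concavity gives $|\psi(v)|,|\hat\psi(v)|\le C\rho/A$. For large $A$, the points $v+\psi(v)$ and $v+\hat\psi(v)$ thus lie in $V(\rho/\sqrt A)$, and

$$P_N\nabla F(v+\psi(v))=0,\qquad P_N\nabla\hat F(v+\hat\psi(v))=0.$$

Strong concavity and (15) now yield

$$|\psi-\hat\psi|\le Ch^{s-1}.\tag{17}$$

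By the implicit function theorem, $D\psi(v)=G(v+\psi(v))$, where $G=-(\nabla^2_{NN}F)^{-1}\nabla^2_{NW}F$ satisfies $\|G\|_{s-2}\le C$. In particular, $\|\psi\|_1\le C$. A bound on $\|\psi\|_t$ for $t\ge1$ then gives a bound on $\|\psi\|_{1+\min\{t,s-2\}}$. Iterating yields $\|\psi\|_{s-1}\le C$. The same argument applies to $\hat\psi$.

**Step 4: the true ridge consists of maximizers.** Let $u=v+\psi(v)$, let $z\in Z$ be nearest to $u$, and put $p=u-z$. By Step 1, $\nabla F(z)=0$. So (16) gives $|\nabla F(u)+Hp|\le\kappa|p|/4$.

As $P_N\nabla F(u)=0$, we obtain $|P_NHp|\le\kappa|p|/4$. Step 2 gives $|P_WHp|\le\kappa|p|/4$. Hence $p^\top Hp\le\kappa|p|^2/2$. By (14) and Taylor's theorem at $z$,

$$\kappa|p|^2\le-F(u)\le\tfrac12\Big(p^\top Hp+\tfrac\kappa4|p|^2\Big)\le\tfrac38\kappa|p|^2.$$

Thus $p=0$ and $u\in Z$.

**Step 5: completing the induction.** Define $\varphi_i(v)=\varphi(v+\psi(v))$. If $N\ne\{0\}$, Step 3 gives (a) with exponent $s-1$. If $N=\{0\}$, the new maps are restrictions of the old ones, and the exponent remains $s$. Property (b) follows because $W\subseteq V$ and $\psi(v)\perp W$.

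Step 4 shows that $\operatorname{im}\varphi_i\subseteq\mathcal M_i$. Conversely, let $x\in\mathcal M_i\cap B(c,\rho/A)$. Then $x=\varphi(v+w)$ with $v\in W(\rho/A)$ and $w\in N(\rho/A)$. Since $F(v+w)=0$ is maximal, $w=\psi(v)$. This proves (c).

Finally, $F$ and $\nabla F$ vanish at $v+\psi(v)$, so (17) gives $-F(v+\hat\psi(v))\le Ch^{2s-2}$. Consequently,

$$\Delta^i(\hat\varphi_i(v))\le Ch^{2s-2}+L\sup|\varphi-\hat\varphi|\le Ch^s.$$

For $i=1$ the second term is zero, and the bound is $Ch^{2\beta-2}$. The images of the maps $\hat\varphi_i$ are nested, so (d) follows. ■

## Appendix C. Proof of Theorem 2

Here $q=1$ and $e_1=\beta-1\ge2$, so the exploration bound (6) still holds. Use the data of phase $J$, and put $\varepsilon=h^{\beta-1}\le h^2$. It suffices to construct an arm with $\Delta^1,\Delta^2\le C\varepsilon^2$, because $\varepsilon^2\le T^{-1/2}$.

**The rule.** Let $C_3$ and $C_4$ be the constants specified below.

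1. Set $\Lambda=C_3(|\nabla\hat\mu^2(c)|+h)\,\varepsilon/h$.
2. Let $\hat u$ maximize $\hat\mu^2(\hat\varphi_1(u))-2\Lambda|u|$ over $V_1(\rho_1)$, and put $\bar x=\hat\varphi_1(\hat u)$.
3. Let $n$ be a unit vector in the direction of $\nabla\hat\mu^2(\bar x)$, chosen arbitrarily if this gradient is zero. Play $\hat x=\bar x+C_4\varepsilon n$.

If $\hat x\notin\mathcal X$, play $\bar x$ instead. Since $\bar x\in[-3/4,3/4]^d$, this happens only when $\varepsilon$ exceeds a positive constant. The required bounds are then trivial.

**Analysis.** Define $F$, $\hat F$, $Z$ and $z_*$ as in Appendix B with $i=2$. Step 1 there still gives (14) when $A$ is large. Lemmas 1(b) and 2(a) give

$$|\nabla\mu^2-\nabla\hat\mu^2|\le C\varepsilon\ \text{ on }B(c,r),\qquad\|D\varphi_1-D\hat\varphi_1\|\le C\varepsilon/h.$$

Since $r=O(h)$, we also have $|\nabla\hat\mu^2|\le|\nabla\hat\mu^2(c)|+Ch$ on $B(c,r)$. By the chain rule, $F-\hat F$ is $\Lambda$-Lipschitz for a suitable constant $C_3$.

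For every $z\in Z$, the choice of $\hat u$ therefore implies

$$0\le-F(\hat u)\le\Lambda|\hat u-z|+2\Lambda(|z|-|\hat u|).$$

Taking $z=z_*$ gives $|\hat u|\le3|z_*|\le\rho_1/\sqrt A$. Taking $z$ nearest to $\hat u$ gives $-F(\hat u)\le3\Lambda\operatorname{dist}(\hat u,Z)$. With (14), we conclude that $-F(\hat u)\le9\Lambda^2/\kappa$.

Put $g=|\nabla\hat\mu^2(\bar x)|\le L$. Then $\Lambda\le C(g+h)\varepsilon/h$, and $\varepsilon\le h^2$ gives $\Lambda^2\le C(g\varepsilon+\varepsilon^2)$. The point $\bar x$ is within $C\varepsilon$ of $\varphi_1(\hat u)$. Hence there is a constant $C_4$ such that

$$\Delta^2(\bar x)\le C_4(g\varepsilon+\varepsilon^2).$$

The final step increases $\mu^2$ by at least $C_4g\varepsilon-C\varepsilon^2$. Therefore $\Delta^2(\hat x)\le C\varepsilon^2$. Moreover, $\hat x$ is within $C\varepsilon$ of $\varphi_1(\hat u)$, which is an interior maximizer of $\mu^1$. Therefore $\Delta^1(\hat x)\le C\varepsilon^2$. ■

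## Appendix D. Proof of Lemma 5

If $p_i=h^{\beta-i}P_i(x/h)$, then (8) gives $p_{i-1}=h^{\beta-i+1}P_{i-1}(x/h)$, where

$$P_{i-1}(u)=\chi(u_i)\big(2u_iP_i(u)-h^{\beta-i-1}P_i(u)^2\big).$$

Since $\beta-i-1>0$ and $\chi$ has compact support, the required derivatives remain bounded. Thus $p_0$ has order $\beta$, and rescaling bounds $\|p_0\|_\beta$ in terms of $(\beta,d,m)$. Also, $p_i(x)=0$ implies $p_{i-1}(x)=0$. This proves (a).

For $1\le i\le q$, the function $p_i$ depends only on $x_{i+1},\dots,x_d$. It is $O(h^{\beta-i})$ and has Lipschitz constant $O(h^{\beta-i-1})$. For small $h$, we therefore have $|p_i|\le h/4$. Moreover, the map that completes $(x_{i+1},\dots,x_d)$ by setting $x_j=p_j$ for $j=i,\dots,1$ is 2-Lipschitz and takes values in $\mathcal X$. So (c) follows from (b).

We prove (b) by induction. On $\mathcal M_{i-1}$, writing $\chi=\chi(x_i/h)$, we have

$$\mu^i=p_{i-1}-x_i^2=-(1-\chi)x_i^2-\chi\,(x_i-p_i)^2.$$

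This is zero when $x_i=p_i$, because $\chi=1$ there. Wherever $\chi<1$, we have $|x_i|>h/2$, and hence $|x_i-p_i|\le\frac32|x_i|$. Therefore $\mu^i\le-\frac49(x_i-p_i)^2$ on $\mathcal M_{i-1}$, which identifies $\mathcal M_i$.

Replacing $x_i$ by $p_i$ and recomputing the earlier coordinates shows that $\operatorname{dist}(x,\mathcal M_i)\le2|x_i-p_i|$. Thus (A2) holds with constant $1/9$. ■
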